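\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}
\title{Cooperative Nearest-Neighbor Control on Fixed Directed Graphs: Finite-Time Stopping, Robustness and Sharp Consensus Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
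\maketitle

\begin{abstract}
This letter concerns nearest-neighbor consensus control of $N\ge2$ single integrators in $\R^m$, each having its own finite set of actions that contains zero. For every fixed weighted directed graph, and with no further condition on the actions, we prove that all Krasovskii solutions come to rest in a time at most linear in the initial disagreement. Under asynchronous sampling with a positive minimal interval, every agent moves only finitely often, provided that the sampling intervals, delays and measurement errors are below a threshold independent of the initial state. We give a necessary and sufficient condition for practical consensus. On strongly connected graphs, it shows that the nearest-neighbor law succeeds whenever any control with the same actions does, and that the least total number of nonzero actions is $(N-1)m+1$. For rooted graphs and action sets that have zero in the interior of their convex hulls, we obtain sharp error bounds. In the undirected case they correct a bound of Almuzakki and Jayawardhana.
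\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{greement} among agents that exchange only relative information is a basic task for multi-agent systems (MAS). With unconstrained inputs, the linear protocol accomplishes it on a fixed directed graph exactly when some agent, called a root, has a directed path to all the others \cite{Ren2005,Bullo}. Many actuators, however, offer only a few distinct actions, and these may differ from one agent to the next. It is then natural to ask which graphs and which actions still permit approximate agreement, how accurate it is, and whether the agents ever stop.

For scalar agents, discontinuous and quantized protocols have been examined in detail. Finite-time results are available for signum protocols \cite{Cortes2006}, for quantized states on time-varying directed graphs \cite{Frasca2012}, and for sampled ternary controllers on undirected graphs \cite{DePersis2013}. Sign-preserving nonlinearities on rooted directed graphs are treated in \cite{Wei2017}, and monotone nonlinearities and quantized actuation in \cite{Wei2016,Wei2019}. For vector agents, \cite{Wei2017multi} analyzes two signum protocols on undirected graphs. A recurring tool in these works is a maximum principle, by which an interval or a ball containing all agents is invariant. It is unavailable for general finite action sets in $\R^m$, $m\ge2$, since the selected action need not point into the convex hull of the agents.

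Nearest-neighbor control \cite{Jayawardhana2019,Almuzakki2022,Almuzakki2024} applies the available action that is closest to a nominal feedback. The work closest to ours is that of Almuzakki and Jayawardhana \cite{AJ}, who combined it with the linear consensus protocol. Their Proposition~1 asserts asymptotic practical consensus on connected undirected graphs when zero is interior to the convex hull of every action set, which takes at least $N(m+1)$ nonzero actions in total. The proof uses a quadratic Lyapunov function and depends on the symmetry of the Laplacian.

In this letter, we keep that control law and strengthen the result as follows.
\begin{enumerate}
\item On every fixed directed graph, and for all finite action sets containing zero, every solution stops in finite time. For sufficiently small sampling intervals, delays and noise, a sampled implementation with a positive minimal sampling interval makes only finitely many moves.
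\item We characterize the graphs and action sets that give practical consensus. On strongly connected graphs, $(N-1)m+1$ suitably chosen nonzero actions suffice and fewer never do. On these graphs, practical consensus, once it holds, persists with a larger radius under bounded perturbations of any size.
\item On rooted graphs, under the assumption of \cite{AJ} on the actions, we find sharp error bounds. The radius stated in \cite[Prop.~1]{AJ} turns out to be valid for all such action sets exactly when no effective resistance of the graph exceeds $4$.
\end{enumerate}
Our Lyapunov function is a vector version of the weighted sum of convex primitives used for scalar agents on strongly connected graphs in \cite[Thm.~III.3]{Wei2016}. We add two arguments to it. The first gives a uniform dissipation rate on arbitrary directed graphs. The second averages over many time scales to handle perturbations, under which the function need not decrease monotonically. The distance-based formation problem of \cite{AJ} is not considered here.

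Section~\ref{sec:prelim} fixes the notation and the solution concept. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:examples} gives examples that delimit them, and Section~\ref{sec:conclusion} closes the letter.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

{\bf Notation:} We write $\ip{\cdot}{\cdot}$ for the Euclidean inner product and $\|\cdot\|$ for the associated vector and matrix norms. The closed ball of radius $\epsilon$ about zero is $\B_\epsilon$. The standard basis vectors are $e_k$, and $\mathbf 1_n\in\R^n$ is the vector of ones. The convex and conic hulls of a set are denoted by $\conv$ and $\cone$, with $\cone\emptyset=\{0\}$. The polar of a cone $C$ is $C^\circ=\{\zeta\mid\ip{\zeta}{v}\le0\ \forall v\in C\}$. Standard facts on polyhedra and linear programming are used as in \cite{Rockafellar}.

The network is a fixed directed graph $\cG$ on $N\ge2$ nodes with weights $a_{ij}\ge0$, $a_{ii}=0$. There is an edge from $j$ to $i$ when $a_{ij}>0$. The Laplacian $L$ is given by $(L\xi)_i=\sum_ja_{ij}(\xi_i-\xi_j)$. We recall two facts \cite{Ren2005,Bullo}. First, on each strongly connected component $\cS$ there are numbers $p_i>0$ with $\sum_{i\in\cS}p_i=1$ and
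\begin{equation}\label{eq:balance}
p_i\sum_{j\in\cS}a_{ij}=\sum_{j\in\cS}p_ja_{ji},\qquad i\in\cS .
\end{equation}
Second, $\mathrm{Ker}(L)$ is spanned by $\mathbf 1_N$ if and only if $\cG$ has a root. In that case the roots form a component $\cR$ that no edge enters, and
\begin{equation}\label{eq:image}
\mathrm{Im}(L\otimes I_m)=\Big\{\eta\ \Big|\ \sum_{i\in\cR}p_i\eta_i=0\Big\}.
\end{equation}

\subsection{Multi-Agent Consensus}
Agent $i$ obeys $\dot x_i=u_i$, where $x_i\in\R^m$ and $u_i$ belongs to a finite set $\cU_i\subset\R^m$ with $0\in\cU_i$. Let
\[
\cU=\cU_1\times\dots\times\cU_N,\qquad \bar u=\max_{u\in\cU}\|u\|.
\]
We assume that $\bar u>0$ and that $\cG$ has an edge, since otherwise nothing moves under the law below. The nominal feedback is
\[
\eta_i(x)=\sum_ja_{ij}(x_j-x_i),\qquad \eta(x)=-(L\otimes I_m)x .
\]
The consensus manifold is $E=\{x\mid x_1=\dots=x_N\}$, and disagreement is measured by $\|x\|_E=\dist(x,E)$.

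\subsection{Nearest-Neighbor Map}
Following \cite{AJ}, agent $i$ applies $u_i\in\phi_i(\eta_i(x))$, where
\begin{equation}\label{eq:phi}
\begin{split}
\phi_i(\eta)&=\argmin_{v\in\cU_i}\|v-\eta\|\\
&=\argmax_{v\in\cU_i}\big(\ip{v}{\eta}-\tfrac12\|v\|^2\big).
\end{split}
\end{equation}
The second form is the classical lifting of a Voronoi diagram \cite{Edelsbrunner}. The Voronoi cell of zero is the polyhedron $V_i=\{\eta\mid0\in\phi_i(\eta)\}$. The standing hypothesis of \cite{AJ} is that every agent satisfies
\begin{enumerate}
\item[(A1)] $0\in\mathrm{int}(\conv\cU_i)$, or equivalently $\cone\cU_i=\R^m$.
\end{enumerate}
It implies $V_i\subset\B_{\delta_i}$ for some $\delta_i>0$ \cite[Lemma~1]{Almuzakki2022}. We assume (A1) only where we say so.

For $\epsilon\ge0$, put
\[
\Phi_\epsilon(x)=\prod_{i=1}^N\ \bigcup_{n\in\B_\epsilon}\phi_i(\eta_i(x)+n)\subset\cU .
\]
An \emph{$\epsilon$-solution} is a locally absolutely continuous curve on $[0,\infty)$ such that
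\begin{equation}\label{eq:loop}
\dot x(t)\in\conv\Phi_\epsilon(x(t))\quad\text{for almost all }t .
\end{equation}
Each set $\{x\mid u\in\Phi_\epsilon(x)\}$ is closed. The right-hand side of \eqref{eq:loop} is therefore upper semicontinuous and bounded, and solutions exist from every initial state \cite{Filippov}. The $0$-solutions are the Krasovskii solutions considered in \cite{AJ}. Their set of equilibria is
\[
\Psi=\{x\mid\eta_i(x)\in V_i\ \text{for all }i\}.
\]
We say that \emph{practical consensus} holds if there is $\rho<\infty$ such that $\limsup_{t\to\infty}\|x(t)\|_E\le\rho$ for every $0$-solution.

\section{Main Results}\label{sec:main}

We begin with two technical lemmas. Given weights $q_i>0$ with $\sum_iq_i=1$, define
\[
M=(\mathrm{diag}(q)L)\otimes I_m,\qquad \Lambda=\|M\|\bar u^2,
\]
and, for $u\in\cU$,
\begin{align*}
\ell_u(x)&=\sum_iq_i\big(\ip{u_i}{\eta_i(x)}-\tfrac12\|u_i\|^2\big)\\
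&=-\ip{u}{Mx}-\tfrac12\sum_iq_i\|u_i\|^2 .
\end{align*}
Our Lyapunov function and its sets of near-maximizers are
\begin{gather*}
F(x)=\max_{u\in\cU}\ell_u(x),\\
\cA_\gamma(x)=\{u\in\cU\mid\ell_u(x)\ge F(x)-\gamma\}.
\end{gather*}
By \eqref{eq:phi}, $F$ is nonnegative and vanishes exactly on $\Psi$. The functions $\ell_u$ and $F$ are Lipschitz with constant $\Lambda/\bar u$, so
\begin{equation}\label{eq:Fupper}
F(x)\le(\Lambda/\bar u)\dist(x,\Psi)\le(\Lambda/\bar u)\|x\|_E .
\end{equation}
Moreover,
\begin{equation}\label{eq:incl}
\Phi_0(x)=\cA_0(x),\qquad\Phi_\epsilon(x)\subset\cA_{2\bar u\epsilon}(x).
\end{equation}
The equality follows from \eqref{eq:phi}. For the inclusion, let $u_i\in\phi_i(\eta_i(x)+n_i)$ with $\|n_i\|\le\epsilon$. Then \eqref{eq:phi} gives $\ell_{u'}(x)-\ell_u(x)\le\sum_iq_i\ip{u_i-u_i'}{n_i}\le2\bar u\epsilon$ for all $u'\in\cU$.

The quadratic form of $M$ vanishes on $E$, and it can be indefinite when $\cG$ is not strongly connected. The first lemma shows that, for suitable weights, it is uniformly positive on the velocities that matter.

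\begin{lem}\label{lem:coercive}
There exist weights $q$ and constants $c\in(0,\Lambda]$ and $\sigma>0$ such that, for all $x\in\R^{Nm}$,
\begin{equation}\label{eq:coercive}
\ip{v}{Mv}\ge c\qquad\forall v\in\conv(\cA_\sigma(x)\setminus\{0\}).
\end{equation}
If $\cG$ is strongly connected, one can take $q=p$.
\end{lem}

\begin{proof}
Consider the cones
\[
\Gamma(x)=\prod_i\cone\{v\in\cU_i\mid\ip{v}{\eta_i(x)}>0\}.
\]
They are closed, and only finitely many distinct ones occur. Let $\Gamma$ be their union. We first choose $q$ so that $\ip{v}{Mv}>0$ on $\Gamma\setminus\{0\}$.

Order the strongly connected components $\cS_1,\cS_2,\dots$ so that edges entering $\cS_k$ come from components of smaller index. Write $v^k=(v_i)_{i\in\cS_k}$ and
\[
H_k(v^k)=\tfrac12\!\sum_{i,j\in\cS_k}\!p_ia_{ij}\|v_i-v_j\|^2
+\!\!\sum_{i\in\cS_k,\,j\notin\cS_k}\!\!p_ia_{ij}\|v_i\|^2 .
\]
By \eqref{eq:balance},
\begin{equation}\label{eq:Dk}
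\begin{split}
D_k(v)&:=\sum_{i\in\cS_k}p_i\sum_ja_{ij}\ip{v_i}{v_i-v_j}\\
&=H_k(v^k)-\sum_{i\in\cS_k,\,j\notin\cS_k}p_ia_{ij}\ip{v_i}{v_j}.
\end{split}
\end{equation}
Suppose that $v\in\Gamma(x)$, $v^k\ne0$ and $H_k(v^k)=0$. Then all $v_i$, $i\in\cS_k$, equal one vector $\omega\neq0$, and no edge enters $\cS_k$. Hence \eqref{eq:balance} yields $\sum_{i\in\cS_k}p_i\eta_i(x)=0$. But the definition of $\Gamma(x)$ gives $\ip{\omega}{\eta_i(x)}>0$ for every $i\in\cS_k$, a contradiction.

As $v$ ranges over $\Gamma$, the block $v^k$ ranges over a finite union of closed cones. By compactness there is thus $\alpha>0$ with $H_k(v^k)\ge\alpha\|v^k\|^2$ for all $k$ and $v\in\Gamma$. Applying Young's inequality in \eqref{eq:Dk}, we find $\beta\ge0$ such that
\[
D_k(v)\ge\tfrac\alpha2\|v^k\|^2-\beta\sum_{l<k}\|v^l\|^2,\qquad v\in\Gamma .
\]
Choose $\vartheta\in(0,1)$ with $\beta\vartheta/(1-\vartheta)\le\alpha/4$. Set $q_i=\vartheta^kp_i/Z$ for $i\in\cS_k$, where $Z=\sum_k\vartheta^k$. For $v\in\Gamma\setminus\{0\}$ we then have
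\[
Z\ip{v}{Mv}=\sum_k\vartheta^kD_k(v)\ge\frac\alpha4\sum_k\vartheta^k\|v^k\|^2>0 .
\]
With a single component, this construction gives $q=p$.

Next, every $u\in\cA_0(x)$ satisfies $\ip{u_i}{\eta_i(x)}\ge\frac12\|u_i\|^2$ for all $i$. The polytope $\conv(\cA_0(x)\setminus\{0\})$ is therefore contained in $\Gamma(x)$. It omits zero, because $\ip{\cdot}{\eta(x)}$ is positive on it. There are finitely many such polytopes, so $\ip{v}{Mv}\ge c$ on all of them for some $c\in(0,\Lambda]$.

Finally, for nonempty $\cW\subset\cU$, consider
\[
\inf_x\ \max_{u'\in\cU,\,u\in\cW}\big(\ell_{u'}(x)-\ell_u(x)\big)\ \ge0 .
\]
This is a feasible and bounded linear program, so the infimum is attained. Let $\sigma>0$ be smaller than each of the finitely many positive values that occur. For $\cW=\cA_\sigma(x)$ the value is at most $\sigma$, hence zero. Thus $\cA_\sigma(x)\subset\cA_0(x')$ for some $x'$, and \eqref{eq:coercive} follows.
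\end{proof}

The second lemma converts an inequality such as \eqref{eq:coercive} into a decrease of $F$ when the actions are only nearly optimal. Its starting point, integrating a subgradient inequality against a time shift, is the idea behind Zames--Falb multipliers \cite{ZamesFalb}. For $0<b\le\Lambda$, let
\[
\kappa(b)=9(\Lambda/b)\,e^{12\Lambda/b}.
\]

\begin{lem}\label{lem:average}
Let $0<b\le\Lambda$, $\gamma>0$ and $\cW\subset\cU$. Let $y:[0,S]\to\R^{Nm}$ be absolutely continuous with $\dot y\in\conv(\cA_\gamma(y)\cap\cW)$ almost everywhere. Suppose that, for all $s\in[0,S]$,
\begin{equation}\label{eq:hyp}
\ip{w}{Mw}\ge b\quad\forall w\in\conv\big(\cA_{\kappa(b)\gamma}(y(s))\cap\cW\big).
\end{equation}
Then $F(y(S))\le F(y(0))-bS/2+\kappa(b)\gamma$.
\end{lem}

\begin{proof}
Put $h_0=4\gamma/b$ and $h_1=h_0e^{12\Lambda/b}$, so that
\begin{equation}\label{eq:h1}
\gamma+2\Lambda h_1\le\kappa(b)\gamma .
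\end{equation}
Extend $y$ to $\R$ by its values at $0$ and $S$. Let $v=\dot y$, $g=F\circ y$ and, for $h>0$,
\[
w_h(s)=\frac{y(s)-y(s-h)}h,\quad I(h)=\int_\R\ip{v-w_h}{Mw_h}\,ds .
\]
Since $\|v\|\le\bar u$, the functions $g$ and $\ell_u\circ y$ are $\Lambda$-Lipschitz.

For $u\in\cA_\gamma(y(s))$ we have
\begin{align*}
g(s)-\gamma&\le\ell_u(y(s))=\ell_u(y(s-h))-h\ip{u}{Mw_h(s)}\\
&\le g(s-h)-h\ip{u}{Mw_h(s)}.
\end{align*}
The last expression is affine in $u$, so for almost all $s\in[0,S]$ the resulting inequality holds with $v(s)$ in place of $u$. We divide it by $h$ and integrate over $[0,S]$. Observe that
\begin{align*}
\frac1h\int_0^S\big(g(s)-g(s-h)\big)ds&=\frac1h\int_{S-h}^Sg\,ds-g(0)\\
&\ge g(S)-\Lambda h-g(0).
\end{align*}
As $v=0$ outside $[0,S]$, we obtain
\begin{equation}\label{eq:shift}
g(S)-g(0)\le\Lambda h+\frac{\gamma S}h-\int_\R\ip{w_h}{Mw_h}\,ds-I(h).
\end{equation}

Let $h\le h_1$, and suppose that $J=[s-h,s]\cap[0,S]$ has length $|J|>0$. Fix $s'\in J$. By \eqref{eq:h1} and the Lipschitz bounds, $\cA_\gamma(y(t))\subset\cA_{\kappa(b)\gamma}(y(s'))$ for all $t\in J$. The mean $\bar v$ of $v$ over $J$ therefore satisfies $\ip{\bar v}{M\bar v}\ge b$, by \eqref{eq:hyp}. Now $w_h(s)=(|J|/h)\bar v$, while $w_h(s)=0$ if $|J|=0$. So $\ip{w_h}{Mw_h}$ is nonnegative everywhere and at least $b$ for $h\le s\le S$, whence
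\begin{equation}\label{eq:chord}
\int_\R\ip{w_h}{Mw_h}\,ds\ge b(S-h).
\end{equation}

It remains to find a scale $h$ at which $I(h)$ is small. The Fourier transforms satisfy $\hat w_h(\omega)=\mu(h\omega)\hat v(\omega)$, where $\mu(r)=\int_0^1e^{-\mathrm irt}dt$. We have $|\mu(r)|\le\min\{1,2/|r|\}$ and $|1-\mu(r)|\le\min\{|r|/2,2\}$. Hence, for $\omega\ne0$,
\[
\int_0^\infty\!|\mu(h\omega)|\,|1-\mu(h\omega)|\frac{dh}h\le\int_0^2\frac{dr}2+\int_2^\infty\frac{4\,dr}{r^2}=3 .
\]
The theorems of Plancherel and Tonelli give
\[
\int_0^\infty|I(h)|\frac{dh}h\le3\|M\|\int_\R\|v\|^2ds\le3\Lambda S .
\]
Since $\int_{h_0}^{h_1}dh/h=12\Lambda/b$, some $h\in[h_0,h_1]$ has $|I(h)|\le bS/4$. For this $h$ we also have $\gamma/h\le b/4$. By \eqref{eq:shift} and \eqref{eq:chord},
\[
g(S)-g(0)\le-bS/2+(\Lambda+b)h\le-bS/2+2\Lambda h_1,
\]
and \eqref{eq:h1} completes the proof.
\end{proof}

\subsection{Finite-Time Stopping With Finite Sets of Actions}

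Fix $q$, $c$ and $\sigma$ as in Lemma~\ref{lem:coercive}, and set
\[
\epsilon_0=\frac{\sigma}{2\bar u\,\kappa(c)}>0 .
\]
These constants depend only on the graph and the action sets.

\begin{prop}\label{prop:stop}
Let $\cG$ be any fixed weighted directed graph and let the $\cU_i$ be any finite sets containing zero. Let $x$ be an $\epsilon$-solution with $0\le\epsilon\le\epsilon_0$, and put
\[
T=\frac2c\big(F(x(0))+2\bar u\,\kappa(c)\,\epsilon\big).
\]
Then the following hold.
\begin{enumerate}
\item[(i)] $\int_0^\infty\|\dot x\|\,dt\le\bar uT$, and $x(t)$ converges to a point $x^*$ with $\eta_i(x^*)\in V_i+\B_\epsilon$ for all $i$.
\item[(ii)] The set of times at which $\dot x(t)\in\Phi_\epsilon(x(t))\setminus\{0\}$ has measure at most $T$.
\item[(iii)] If $\epsilon=0$, then $x(t)=x^*\in\Psi$ for all $t\ge T$, and
\begin{equation}\label{eq:T}
T\le\frac{2\Lambda}c\cdot\frac{\dist(x(0),\Psi)}{\bar u}.
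\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
We remove the time that the network spends on the joint action $0$. Let $P(t)=\conv(\Phi_\epsilon(x(t))\setminus\{0\})$. Let $\theta(t)$ be the largest number in $[0,1]$ with $\dot x(t)\in\theta(t)P(t)$, and put $\theta(t)=0$ if $P(t)$ is empty. By \eqref{eq:loop}, $\theta$ is defined almost everywhere and $\|\dot x\|\le\bar u\theta$. It is measurable, because $P(t)$ takes finitely many values, each on a Borel set, and for fixed $P$ the number $\theta$ is an upper semicontinuous function of $\dot x$.

Put $s(t)=\int_0^t\theta$, fix $t_1>0$, and let $S=s(t_1)$. Since $\|x(t)-x(t')\|\le\bar u|s(t)-s(t')|$, there is a Lipschitz curve $y$ on $[0,S]$ with $x=y\circ s$ on $[0,t_1]$. The times at which one of the relations
\[
\dot s(t)=\theta(t)>0,\qquad\dot x(t)\in\theta(t)P(t)
\]
fails consist of a null set and a set where $\dot s=0$. Their image under the Lipschitz map $s$ is null. At any other time for which $y$ is differentiable at $s(t)$, the chain rule gives $\dot y(s(t))\in P(t)$. Thus $\dot y\in\conv(\Phi_\epsilon(y)\setminus\{0\})$ almost everywhere on $[0,S]$.

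Take any $\gamma>0$ with $2\bar u\epsilon\le\gamma\le\sigma/\kappa(c)$. By \eqref{eq:incl} and \eqref{eq:coercive}, Lemma~\ref{lem:average} applies with $b=c$ and $\cW=\cU\setminus\{0\}$. As $F\ge0$, it yields $cS/2\le F(x(0))+\kappa(c)\gamma$. Taking the infimum over $\gamma$ and letting $t_1\to\infty$, we get
\begin{equation}\label{eq:budget}
\int_0^\infty\theta(t)\,dt\le T .
\end{equation}

This proves the length bound and hence the convergence. It also proves (ii), since $\theta=1$ at the times in question. Furthermore, $\theta=1$ at almost all times with $0\notin\Phi_\epsilon(x(t))$. So there are arbitrarily large times at which $\eta_i(x(t))\in V_i+\B_\epsilon$ for all $i$. These sets are closed, and (i) follows.

If $\epsilon=0$, then $\theta=1$ almost everywhere while $x\notin\Psi$. By \eqref{eq:budget}, $x$ reaches the closed set $\Psi$ at some time $t^*\le T$. Since $F(x(t^*))=0$, statement (i) applied to $x(t^*+\cdot)$ shows that the remaining path has length zero. The estimate \eqref{eq:T} follows from \eqref{eq:Fupper}.
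\end{proof}

No input with values in $\conv\cU$ reaches $\Psi$ sooner than $\dist(x(0),\Psi)/\bar u$. Thus \eqref{eq:T} is optimal up to the factor $2\Lambda/c$, which is independent of the initial state.

\begin{rem}
Explicit constants are available if $\cG$ is strongly connected and $\B_r\subset\conv\cU_i$ for all $i$, with $r>0$. Let $\underline u$ be the least norm of a nonzero action and $\underline a$ the least positive value of $p_ia_{ij}$. Then Lemma~\ref{lem:coercive} holds with
\[
q=p,\qquad\sigma=\frac{\underline u^2}4\min_ip_i,\qquad c=\frac{2\underline a\,r^2\sigma^2}{(N-1)\bar u^4}.
\]
Indeed, $\sum_ip_i\ip{v_i}{\eta_i}\ge F+\sigma$ for $v\in\cA_\sigma(x)\setminus\{0\}$, and hence for $v$ in its convex hull. Also $\sum_ip_i\eta_i=0$ and $r\sum_ip_i\|\eta_i\|\le F+\bar u^2/2$. Therefore
\[
\max_i\|v_i-v_1\|\ge\frac{r(F+\sigma)}{F+\bar u^2/2}\ge\frac{2r\sigma}{\bar u^2}.
\]
The Cauchy--Schwarz inequality along a path with at most $N-1$ edges now gives $\ip{v}{Mv}=H_1(v)\ge c$.
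\end{rem}

A Krasovskii solution may slide, and then its velocity is a mixture of actions. The next statement concerns an implementation that uses only the actions themselves. Agent $i$ has its own sampling times $0=t^i_0<t^i_1<\cdots$, with $0<\underline\tau\le t^i_{k+1}-t^i_k\le\tau$. On $[t^i_k,t^i_{k+1})$ it holds one element of
\[
\phi_i\Big(\sum_ja_{ij}(x_j-x_i)(t^i_k-\tau_{ijk})+n_{ik}\Big).
\]
The delays $0\le\tau_{ijk}\le\min\{\tau_d,t^i_k\}$ and the errors $\|n_{ik}\|\le\nu$ are arbitrary.

\begin{cor}\label{cor:sampled}
Every such trajectory is an $\epsilon$-solution with
\[
\epsilon=\nu+2\bar u(\tau+\tau_d)\max_i\sum_ja_{ij}.
\]
If $\epsilon\le\epsilon_0$, each agent moves during at most $T/\underline\tau$ of its sampling intervals. In particular, all agents eventually stay at rest.
\end{cor}

\begin{proof}
Each difference $x_j-x_i$ is $2\bar u$-Lipschitz. The argument of $\phi_i$ is therefore within $\epsilon$ of $\eta_i(x(t))$ throughout the sampling interval, and $\dot x\in\Phi_\epsilon(x)$ almost everywhere. Every interval in which agent $i$ moves contributes at least $\underline\tau$ to the measure in Proposition~\ref{prop:stop}(ii).
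\end{proof}

\subsection{Practical Consensus With Minimal Sets of Actions}

We now determine when the agents stop close to each other. Write $C_i=\cone\cU_i$ and consider the following condition.
\begin{enumerate}
\item[(A2)] The graph has a root, every agent outside the set $\cR$ of roots satisfies (A1), and $\bigcap_{i\in\cR}(y_i+C_i)\ne\emptyset$ for every choice of points $y_i\in\R^m$.
\end{enumerate}
The last part says that the roots are able to meet from any initial positions. It does not require (A1) of any of them.

\begin{prop}\label{prop:iff}
For a fixed graph and finite action sets containing zero, practical consensus holds if and only if (A2) holds. If $\cG$ is strongly connected, then in addition:
\begin{enumerate}
\item[(i)] If (A2) fails, then for every $\rho>0$ there is an initial state from which $\|x(t)\|_E\ge\rho$ for all $t\ge0$, under every measurable input with values in $\conv\cU$.
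\item[(ii)] Among action sets giving practical consensus, the least value of $\sum_i\mathrm{card}(\cU_i\setminus\{0\})$ is $(N-1)m+1$.
\end{enumerate}
\end{prop}

\begin{proof}
Every $0$-solution ends in $\Psi$ by Proposition~\ref{prop:stop}, and every point of $\Psi$ is a constant solution. Since $\Psi+E=\Psi$, practical consensus is equivalent to boundedness of the polyhedron $\Psi\cap E^\perp$. This in turn means that the recession cone
\[
\Psi_\infty=\{x\mid\eta_i(x)\in C_i^\circ\ \text{for all }i\}
\]
of $\Psi$ equals $E$. As $\Psi_\infty\supset\mathrm{Ker}(L\otimes I_m)$, a root is necessary.

Suppose that there is a root. By \eqref{eq:image}, $\Psi_\infty=E$ if and only if $\eta=0$ is the only element of $\prod_iC_i^\circ$ with $\sum_{i\in\cR}p_i\eta_i=0$. For $i\notin\cR$ this says that $C_i^\circ=\{0\}$, which is (A1). For the roots, put $\zeta_i=p_i\eta_i$ and consider the finitely generated cone
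\[
\cC=\prod_{i\in\cR}C_i+\{(\omega,\dots,\omega)\mid\omega\in\R^m\}.
\]
Its polar is $\cC^\circ=\{\zeta\in\prod_{i\in\cR}C_i^\circ\mid\sum_i\zeta_i=0\}$. The condition on the roots is thus $\cC^\circ=\{0\}$, that is, $\cC$ is the whole space. Finally, $-y\in\cC$ exactly when the sets $y_i+C_i$ have a common point. This proves the equivalence.

Now let $\cG$ be strongly connected, so that all agents are roots. If (A2) fails, there is a unit vector $\zeta\in\cC^\circ$. It is orthogonal to $E$, and $\ip{\zeta}{u}\le0$ on $\conv\cU$. Starting from $x(0)=-\rho\zeta$, we get $\|x(t)\|_E\ge-\ip{\zeta}{x(t)}\ge\rho$, which is (i).

If (A2) holds, the vectors $e_i\otimes v$ with $v\in\cU_i\setminus\{0\}$ positively span $\R^{Nm}/E$, whose dimension is $(N-1)m$. A positive spanning set of a space of dimension $n\ge1$ has at least $n+1$ elements \cite{Davis}. This is the lower bound in (ii). It is attained by
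\[
\cU_1=\{0,\mathbf 1_m\},\qquad\cU_i=\{0,e_1,\dots,e_m\}\quad(i\ge2),
\]
because $y_1+s\mathbf 1_m$ lies in every $y_i+C_i$ for large $s$.
\end{proof}

On strongly connected graphs, practical consensus does not need the restriction $\epsilon\le\epsilon_0$. In view of Corollary~\ref{cor:sampled}, the next result covers all bounded sampling intervals, delays and measurement errors.

\begin{prop}\label{prop:large}
Let $\cG$ be strongly connected and let (A2) hold. There is a constant $K$ such that, for every $\epsilon\ge0$ and every $\epsilon$-solution,
\[
\|x(t)\|_E\le K(1+\epsilon)\qquad\text{for all }t\ge K\|x(0)\|_E .
\]
\end{prop}

\begin{proof}
Take $q=p$. Then $M$ and $M^\top$ vanish on $E$, and by \eqref{eq:Dk} there is $\lambda>0$ with $\ip{w}{Mw}\ge\lambda\|w\|_E^2$ for all $w$. The function $\max_{u\in\cU}(-\ip{u}{Mx})$ is nonnegative, continuous, positively homogeneous and invariant under translations by $E$. Its zero set is $\Psi_\infty=E$. It is therefore at least $r\|x\|_E$ for some $r>0$, so that
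\begin{equation}\label{eq:Flower}
r\|x\|_E\le F(x)+\bar u^2/2 .
\end{equation}
Define
\begin{gather*}
b=\min\{\Lambda,\lambda r^2/(4\|M\|^2)\},\qquad\gamma=2\bar u(1+\epsilon),\\
\chi=\kappa(b)\gamma,\qquad F_*=2\chi+\bar u^2/2 .
\end{gather*}
If $F(x)\ge F_*$ and $w\in\conv\cA_\chi(x)$, then
\begin{align*}
\tfrac12\big(F(x)+\bar u^2/2\big)&\le F(x)-\chi\le-\ip{w}{Mx}\\
&\le\|M\|\,\|w\|_E\,\|x\|_E .
\end{align*}
By \eqref{eq:Flower}, $\|w\|_E\ge r/(2\|M\|)$, and hence $\ip{w}{Mw}\ge b$. Lemma~\ref{lem:average} with $\cW=\cU$ now shows that
\[
F(x(t_2))\le F(x(t_1))-b(t_2-t_1)/2+\chi
\]
whenever $F(x(t))\ge F_*$ throughout $[t_1,t_2]$. Since $\chi<F_*$, we have $F(x(t))\le F_*$ at some time $t\le2F(x(0))/b$. Every later excursion above $F_*$ starts at the value $F_*$, so it never exceeds $F_*+\chi$. The claim follows from \eqref{eq:Fupper} and \eqref{eq:Flower}.
\end{proof}

\subsection{Sharp Bounds on the Consensus Error}

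As in \cite{AJ}, we express the final error through the radii $\delta_i$ of the cells $V_i$. For a connected undirected graph with unit weights and incidence matrix $B$, the error used there is $z=(B^\top\otimes I_m)x$, so that $\|z\|^2=x^\top(L\otimes I_m)x$. The effective resistance \cite{KleinRandic} between nodes $i$ and $j$ is
\begin{equation}\label{eq:res}
R_{ij}=(e_i-e_j)^\top L^+(e_i-e_j)=\max_{L\xi\ne0}\frac{(\xi_i-\xi_j)^2}{\xi^\top L\xi},
\end{equation}
where $L^+$ is the pseudoinverse. Let $R_{\max}=\max_{i,j}R_{ij}$.

\begin{prop}\label{prop:error}
Let $\cG$ have a root, and let every agent satisfy (A1) with $V_i\subset\B_{\delta_i}$. Let $x^*$ be the final state of a $0$-solution.
\begin{enumerate}
\item[(i)] For all $i\ne j$,
\[
\|x_i^*-x_j^*\|\le\rho_{ij}:=\min_{L^\top\psi=e_i-e_j}\ \sum_k\delta_k|\psi_k| .
\]
Given $\cG$, $m$, the numbers $\delta_k>0$ and the pair $i,j$, equality holds for some such action sets and some solution.
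\item[(ii)] If $\cG$ is undirected with unit weights, then
\begin{equation}\label{eq:z}
\|z^*\|\le\frac{\sqrt{R_{\max}}}2\sum_{k=1}^N\delta_k .
\end{equation}
For each such graph and each $m$, the factor $\sqrt{R_{\max}}/2$ is the smallest one that is valid for all action sets satisfying (A1).
\end{enumerate}
For limits of $\epsilon$-solutions with $\epsilon\le\epsilon_0$, both bounds hold with $\delta_k+\epsilon$ in place of $\delta_k$.
\end{prop}

\begin{proof}
The upper bounds will use only $\|\eta_k(x^*)\|\le\delta_k$, so the last assertion follows from Proposition~\ref{prop:stop}(i).

The equation $L^\top\psi=e_i-e_j$ is solvable because $e_i-e_j\perp\mathrm{Ker}(L)$. Each solution gives $x_i^*-x_j^*=-\sum_k\psi_k\eta_k(x^*)$, which proves the bound in (i). For sharpness, take
\begin{equation}\label{eq:cube}
\cU_k=\{0\}\cup\{\pm2\delta_ke_l/\sqrt m\mid l=1,\dots,m\}.
\end{equation}
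Then $V_k=[-\delta_k/\sqrt m,\delta_k/\sqrt m]^m\subset\B_{\delta_k}$. If $\xi\in\R^N$ satisfies $|(L\xi)_k|\le\delta_k$ for all $k$, then $x=\xi\otimes\mathbf 1_m/\sqrt m$ lies in $\Psi$ and is a constant solution. By linear programming duality, the maximum of $\xi_i-\xi_j$ under these constraints equals $\rho_{ij}$.

For (ii), let $o\in\R^m$ be the center of the smallest axis-parallel box containing $x_1^*,\dots,x_N^*$. Applying \eqref{eq:res} to each of the $m$ coordinates and summing, we get $\|x_k^*-o\|^2\le R_{\max}\|z^*\|^2/4$ for every $k$. Since $\sum_k\eta_k(x^*)=0$,
\[
\|z^*\|^2=-\sum_k\ip{\eta_k(x^*)}{x_k^*-o}\le\frac{\sqrt{R_{\max}}}2\|z^*\|\sum_k\delta_k ,
\]
which is \eqref{eq:z}. Finally, choose $i,j$ with $R_{ij}=R_{\max}$. Use \eqref{eq:cube} with $\delta_i=\delta_j=1$ and all other radii equal to $\delta'>0$, and let $\xi=L^+(e_i-e_j)$. The corresponding constant solution has $\|z\|=\sqrt{R_{\max}}$, whereas $\sum_k\delta_k\to2$ as $\delta'\to0$.
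\end{proof}

\begin{rem}
The radius stated in \cite[Prop.~1]{AJ} is $\sum_k\delta_k$. By Proposition~\ref{prop:error}(ii), it is valid for all action sets satisfying (A1) if and only if $R_{\max}\le4$. The discrepancy comes from \cite[Lemma~3]{AJ}, which amounts to $\|z\|\le\|(B\otimes I_m)z\|$ on $\mathrm{Im}(B^\top\otimes I_m)$. That inequality holds only if the smallest positive eigenvalue of $L$ is at least $1$. When $R_{\max}<4$, the bound \eqref{eq:z} is strictly smaller than the earlier one. On the complete graph, $R_{\max}=2/N$ and the gain is a factor $\sqrt{2N}$.
\end{rem}

\section{Numerical Examples}\label{sec:examples}

The following examples have unit weights and are evaluated in closed form.

\emph{1) Error on a path.} Take the undirected path with an even number $N$ of nodes, $m=1$ and $\cU_i=\{0,\pm2\}$, so that $\delta_i=1$. Choose the initial state with $x_{k+1}-x_k=0.9\min\{k,N-k\}$. Then $|\eta_k|=0.9$ for all $k$, and the only solution is constant. Its error is
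\[
\|z\|=0.9\sqrt{N(N^2+2)/12}.
\]
For $N=20$ this is about $23.3$, which exceeds $\sum_k\delta_k=20$. Since $R_{\max}=N-1$, the order $N^{3/2}$ given by \eqref{eq:z} is attained even by identical agents.

\emph{2) Large perturbations.} Let $m=1$. Agents $1$ and $2$ measure each other and have the actions $\{0,\pm2\}$. Agent $3$ measures agent $1$ and has the actions $\{0,\pm1\}$. Condition (A2) holds, yet $x_1=x_2=1+2t$, $x_3=t$ is an $\epsilon$-solution for $\epsilon=1$, and its disagreement is unbounded. Hence Proposition~\ref{prop:stop} needs some restriction on $\epsilon$, and strong connectivity cannot be omitted from Proposition~\ref{prop:large}.

\emph{3) Switching graphs.} Let $n_1,n_2,n_3\in\R^2$ be unit vectors with sum zero, and let $n_i^\perp$ be $n_i$ rotated by $\pi/2$. The sets
\[
\cU_i=\{0,\,-n_i,\,n_i+4n_i^\perp,\,n_i-4n_i^\perp\}
\]
satisfy (A1). Let $\cG_k$ be the undirected path on three nodes with middle node $k$. Apply $\cG_1,\cG_2,\cG_3$ cyclically, each for a time $\tau>0$, and start at $x_i=\rho n_i$. At this configuration, the graph $\cG_k$ gives
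\[
\eta_k=-3\rho n_k,\qquad\eta_i=\rho\big(-\tfrac32n_i\pm\tfrac{\sqrt3}2n_i^\perp\big)\quad(i\ne k).
\]
For fixed $i$, the two values of $k\ne i$ give opposite signs. The inner product with the nominal feedback is maximized by $-n_k$ for the middle agent and by $n_i\pm4n_i^\perp$ for the others, with a margin of at least $(2\sqrt3-3)\rho$.

The terms $\frac12\|v\|^2$ in \eqref{eq:phi} and the displacements during one cycle are bounded independently of $\rho$. For all $\rho$ above a threshold depending on $\tau$, these same actions are therefore selected throughout the cycle. Each agent uses each of its nonzero actions for a time $\tau$ and arrives at $(\rho+\tau)n_i$. By induction the triangle grows without bound. Thus, for these action sets, no dwell time ensures practical consensus under switching, although every graph is connected and undirected.

\section{Conclusion}\label{sec:conclusion}

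We have shown that nearest-neighbor consensus control stops in finite time on every fixed directed graph, for all finite action sets containing zero. The motion still terminates under sufficiently fast sampling with a positive minimal interval, small delays and small noise. Condition (A2) decides whether the final disagreement is uniformly bounded, and under (A1) on rooted graphs the error bounds are sharp. The margin $\epsilon_0$ contains a factor that is exponentially small in $\Lambda/c$, and we do not claim that it is optimal. Its best dependence on the network remains to be determined.

\end{document}
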